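# The Approximability of Semi-Strong Justified Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chingoma, Grossi, Lindeboom and Maly (2026) measure the diversity of a committee by its Semi-Strong Justified Representation (SSJR) score, the fraction of cohesive candidates whose supporters all have a representative. For $n$ voters, $m$ candidates and $k$ seats, they rule out constant polynomial-time approximation ratios under the Small Set Expansion Hypothesis, and the ratio $m^{-1/(\log\log m)^c}$ under the Exponential Time Hypothesis.

We show that the trivial ratio $k/m$ is already optimal unless P = NP. Under this assumption alone, neither $m^{-(1-\varepsilon)}$ nor any inverse polynomial in $n$ is achievable. We then locate the thresholds in $m$ and in $n$. A ratio $g(m)/m$ with $g$ computable, non-decreasing and unbounded is achievable if and only if FPT = W[2]. The ratio $2^{-\varepsilon n}$ is achievable for every $\varepsilon>0$, whereas $2^{-n/g(n)}$ is not, unless FPT = W[1]. We also give an algorithm with ratio $4^{-n/k}$, whose exponent is optimal up to a constant factor unless P = NP. For ballots of size at most $d\ge3$, the best constant ratio is $1/d$, again unless P = NP.

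## 1 Introduction

A committee that is meant to reflect the range of opinions in an electorate should give a voice to many different groups. Justified Representation (JR) asks little in this respect: a large group with a commonly approved candidate is satisfied once a single member approves of someone in the committee. Semi-Strong JR (SSJR) requires a representative for *every* member of such a group (Aziz et al. 2017). This cannot always be achieved, so Chingoma et al. (2026) propose to meet the requirement for as many groups as possible, counting one group per sufficiently popular candidate.

There is a trivial way to do this: elect any $k$ popular candidates, each of whom represents all of their own supporters. In this paper we ask whether an efficient rule can guarantee more.

**SSJR maximization: state of the art.** Brill et al. (2025) proved that deciding whether an SSJR committee exists is NP-hard. Ai and Tao (2026) proved $\Theta_2^p$-completeness for the variant with $\ell$-cohesive groups. Both results concern exact satisfiability.

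To our knowledge, the only bounds on approximating the SSJR-score are those of Chingoma et al. (2026). Assuming P ≠ NP, they exclude ratios above $1-1/\mathrm e$. Their Theorem 21 goes further by a reduction from Densest $k$-Subgraph. It excludes all constant ratios under the Small Set Expansion Hypothesis (SSEH). Under the Exponential Time Hypothesis (ETH), it excludes the ratios $m^{-1/(\log\log m)^c}$ and $n^{-1/(\log\log n)^c}$ for some constant $c$. This leaves room for ratios such as $m^{-0.01}$. They also solve the problem exactly on the Candidate Interval (CI) and Voter Interval (VI) domains.

**Our contribution.** We make three contributions. First, we prove that it is NP-hard to distinguish instances in which some committee has score $1$ from instances in which every committee has score exactly $k/m$ (Theorem 3). No larger gap is possible. This strengthens both parts of Theorem 21 of Chingoma et al., in the ratio as well as in the assumption. The hardness persists when the algorithm may elect $(1-\varepsilon)k\ln n$ candidates.

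Second, we determine what can be guaranteed in terms of $m$, of $n$, and of the quota $n/k$; see Table 1. All assumptions in the table follow from ETH.

Third, we consider restricted domains. We find the best constant ratio for ballots of size at most $d\ge3$, assuming P ≠ NP. We also extend exact optimization from CI and VI to all profiles given by dominance between points in the plane.

| Parameter | Achievable | Not achievable | Assuming | Results |
|---|---|---|---|---|
| $k$ and $m$ | $k/m$ | any ratio that always exceeds $k/m$ | P ≠ NP | 2–4 |
| $m$ | $t/m$, any constant $t$ | $g(m)/m$ | FPT ≠ W[2] | 6 |
| $n/k$ | $4^{-n/k}$ | $2^{-\beta n/k}$, some $\beta>0$ | P ≠ NP | 7, 8 |
| $n$ | $2^{-\varepsilon n}$ | $2^{-n/g(n)}$ | FPT ≠ W[1] | 9 |
| ballot size $d\ge3$ | $1/d$ | $1/d+\varepsilon$ | P ≠ NP | 2, 10 |

*Table 1: Polynomial-time approximation ratios for SSJR maximization. Here $\varepsilon>0$ is any constant and $g$ is any computable, non-decreasing, unbounded function. Ratios are capped at 1.*

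## 2 Preliminaries

An instance has a set $N$ of $n$ voters, a set $C$ of $m$ candidates, a ballot $A(v)\subseteq C$ for each voter $v$, and a number $k\le m$. A *committee* is a set of $k$ candidates. We write $N_c=\{v:c\in A(v)\}$, $N_W=\bigcup_{c\in W}N_c$ and $[t]=\{1,\dots,t\}$. A set $W\subseteq C$ *represents* the voters in $N_W$, and it *covers* a candidate $c$ if $N_c\subseteq N_W$.

A candidate $c$ is *cohesive* if $|N_c|\ge n/k$. Let $H$ be the set of cohesive candidates. We assume $H\neq\emptyset$, since otherwise every committee is optimal.

**Definition 1 (SSJR maximization; Chingoma et al. 2026).** Let $s(W)$ be the number of cohesive candidates covered by $W$. The *SSJR-score* of $W$ is $s(W)/|H|$. SSJR maximization asks for a committee of maximum score.

A committee satisfies SSJR exactly when its score is $1$. We write $\mathrm{OPT}$ for the maximum of $s(W)$ over all committees. An algorithm is *$\alpha$-approximate* if it always returns a committee with $s(W)\ge\alpha\cdot\mathrm{OPT}$, where $\alpha\in(0,1]$ may depend on the instance. Since $s$ is monotone, it suffices to find a set of at most $k$ candidates and fill it up arbitrarily. Algorithms are deterministic unless stated otherwise.

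A *growth function* is a computable, non-decreasing, unbounded function $g:\mathbb N\to\mathbb N$ with $1\le g(x)\le x$. A problem with parameter $k$ is in FPT if it can be solved in time $f(k)$ times a polynomial, for a computable $f$. One may always take $f$ to be increasing and time-constructible. We recall the implications
$$\text{ETH}\implies\text{FPT}\ne\text{W[1]}\implies\text{FPT}\neq\text{W[2]}\implies\text{P}\ne\text{NP}.$$
See Downey and Fellows (2013) for these and for the standard completeness results that we use. All proofs omitted from the main text are in the Appendix.

## 3 Hardness and optimization

In this section we study unrestricted profiles. The *trivial rule* elects $\min\{k,|H|\}$ arbitrary cohesive candidates.

**Observation 2.** *The trivial rule is $k/m$-approximate. If all ballots have size at most $d$, it is also $1/d$-approximate.*

Our main theorem says that it is hard to cover even one more candidate than the trivial rule guarantees, including when all candidates can be covered.

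**Theorem 3.** *Fix $\varepsilon\in(0,1)$. On instances in which all candidates are cohesive and $k<n\le m^{\varepsilon}$, it is NP-hard to distinguish the following cases.*

- *(Yes) Some committee represents all voters, and so has SSJR-score $1$.*
- *(No) Every committee covers only its own members, and so has SSJR-score $k/m$.*

The reduction takes the product of a Set Cover instance with a cover-free family of Kautz and Singleton (1964). In this product, a single missed element leaves an unrepresented supporter of *every* unelected candidate. No gap in the Set Cover instance is needed.

**Corollary 4.** *Unless P = NP, no polynomial-time algorithm for SSJR maximization has a ratio exceeding $k/m$ on all instances with $k<m$. Under the same assumption, none is $m^{-(1-\varepsilon)}$-approximate or $n^{-D}$-approximate, for any constants $\varepsilon\in(0,1)$ and $D>0$.*

One might hope to avoid this hardness by electing more than $k$ candidates, while keeping the quota at $n/k$. This has a sharp threshold.

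**Theorem 5.** *(i) If SSJR is satisfiable, at most $k\ln n+1$ candidates that cover all of $H$ can be found in polynomial time.*

*(ii) Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm finds, on every Yes-instance of Theorem 3, a set $W$ with $|W|\le(1-\varepsilon)k\ln n$ and $s(W)>|W|$.*

In terms of $m$ alone, Corollary 4 leaves open ratios such as $(\log m)/m$. The next theorem identifies exactly the assumption that excludes all such improvements.

**Theorem 6.** *(i) For every constant $t\ge1$, there is a polynomial-time $\min\{1,t/m\}$-approximate algorithm.*

*(ii) There is a polynomial-time $g(m)/m$-approximate algorithm for some growth function $g$ if and only if FPT = W[2].*

When voters are few, one can do better than the trivial rule. Algorithm 1 keeps a set $F$ of candidates that it still aims to cover, and a set $R$ of voters that remain to be dealt with. If some voter approves of few members of $F$, it gives up on that voter. Otherwise, some member of $F$ represents many voters of $R$ and is elected.

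> **Algorithm 1: DISCARD-OR-ELECT**
>
> **Input:** An instance with cohesive candidates $H$.
> **Output:** A committee $W$.
>
> 1. Set $W=\emptyset$, $F=H$ and $R=N$.
> 2. For $j=k,k-1,\dots,2$:
>    - (a) While some $v\in R$ has $|F\setminus A(v)|\ge4^{-1/j}|F|$, remove $v$ from $R$ and replace $F$ by $F\setminus A(v)$.
>    - (b) Choose $c\in F$ minimizing $|R\setminus N_c|$. Add $c$ to $W$ and replace $R$ by $R\setminus N_c$.
> 3. Group the candidates $c\in F$ by the set $N_c\cap R$. Add a member of a largest group to $W$, and fill $W$ up to size $k$.

**Theorem 7.** *Algorithm 1 runs in polynomial time and returns a committee with SSJR-score at least $4^{-n/k}$. In particular, it is $4^{-n/k}$-approximate.*

The *existence* of a committee with score at least $2^{-n/k}$ follows from the classical counting bound for list-decoding superimposed codes (D'yachkov and Rykov 1983). Theorem 7 finds a comparable committee deterministically. Its exponent has the right order, even when the quota is constant.

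**Theorem 8.** *There is a constant $\beta>0$ with the following property for every sufficiently large fixed integer $q$. On instances with $n/k=q$, it is NP-hard to distinguish whether some committee has SSJR-score $1$ or all committees have score less than $2^{-\beta q}$.*

Finally, we consider ratios that depend only on $n$. Part (iii) below is a converse to part (ii), up to the use of randomness.

**Theorem 9.** *(i) For every constant $\varepsilon>0$, there is a polynomial-time $2^{-\varepsilon n}$-approximate algorithm.*

*(ii) Unless FPT = W[1], no polynomial-time algorithm is $2^{-n/g(n)}$-approximate for any growth function $g$.*

*(iii) If FPT = W[1], then for some growth function $g$ a randomized polynomial-time algorithm attains the ratio $2^{-n/g(n)}$ with probability at least $1/2$.*

## 4 SSJR on restricted domains

The reductions above use voters who approve of all candidates, so it is natural to ask about short ballots. Here too, the guarantee of the trivial rule is the best constant ratio.

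**Theorem 10.** *Fix $\varepsilon>0$ and consider instances whose ballots have size at most $d$.*

*(i) For every fixed $d\ge3$, no polynomial-time algorithm is $(1/d+\varepsilon)$-approximate, unless P = NP.*

*(ii) For $d=2$, a polynomial-time $(1/2+\varepsilon)$-approximate algorithm would give a polynomial-time approximation of Minimum Vertex Cover within a constant factor below $2$.*

The task in (ii) is NP-hard under the Unique Games Conjecture (Khot and Regev 2008). A recent preprint announces NP-hardness without that conjecture (OpenAI 2026); we do not rely on it.

We end with a positive result. A *dominance representation* assigns a point $(x_z,y_z)$ to each $z\in N\cup C$, such that $c\in A(v)$ if and only if $x_v\le x_c$ and $y_v\le y_c$.

For example, suppose that voters and candidates are intervals, and that approval means intersection. This Voter-Candidate Interval domain contains both CI and VI. Mapping a voter $[l,r]$ to $(l,-r)$ and a candidate $[l',r']$ to $(r',-l')$ gives a dominance representation. Interval containment, which Avramidis et al. (2026) use to describe the larger linearly consistent domain, is also a dominance relation.

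The *Strong JR (SJR) score* is the fraction of cohesive candidates $c$ with $N_c\subseteq N_{c'}$ for a single $c'\in W$. The following extends Theorem 23 of Chingoma et al. (2026).

**Theorem 11.** *Given a dominance representation, both the SSJR-score and the SJR-score can be maximized in polynomial time.*

## 5 Conclusions

Unless P = NP, electing arbitrary cohesive candidates already gives the best polynomial-time guarantee for SSJR maximization in two senses: the ratio $k/m$ in general, and the constant $1/d$ for ballots of size at most $d\ge3$. Future work could determine the best constant in the exponent of Theorems 7 and 8, remove the randomness from Theorem 9(iii), or study approximation for dominance representations in three dimensions.

## A Supplementary material to Section 3

Several reductions add *universal voters*, who approve of all candidates. We take this device from Chingoma et al. (2026). If $k\ge2$ and at least half of the voters are universal, then all candidates are cohesive.

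**Proof of Observation 2.** Every elected candidate is covered, so the score is at least $\min\{1,k/|H|\}\ge k/m$. If ballots have size at most $d$, counting approvals gives $|H|\cdot n/k\le dn$, that is, $k/|H|\ge1/d$. ∎

**Definition 12 (Set Cover).** Given a non-empty set $U$, a family $\mathcal S$ of subsets of $U$ and a number $k$, decide whether $U$ is the union of at most $k$ members of $\mathcal S$.

This problem is NP-complete, and W[2]-complete with parameter $k$. We may assume $2\le k\le|U|$.

A family $(X_c)_{c\in[m]}$ of subsets of a non-empty set $X$ is *$K$-cover-free* if $X_c\not\subseteq\bigcup_{c'\in W}X_{c'}$ whenever $|W|\le K$ and $c\notin W$.

**Lemma 13 (Kautz and Singleton 1964).** *If $p$ is a prime with $p>K(r-1)$, there is a $K$-cover-free family of $p^r$ subsets of a set of size $p^2$. It can be constructed in time polynomial in $p^r$.*

*Proof.* Take the graphs in $\mathbb F_p^2$ of the polynomials of degree less than $r$. Each graph has $p$ points, and two of them share at most $r-1$ points. ∎

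Consider a Set Cover instance and a $K$-cover-free family $(X_c)_{c\in[m]}$ with $m\ge\max\{|\mathcal S|,k\}$. Pad $\mathcal S$ with empty sets to a list $S_1,\dots,S_m$. The *product election* has candidates $[m]$ and committee size $k$. For each $(u,x)\in U\times X$, it has a voter with ballot
$$A(u,x)=\{c: u\in S_c\ \text{ or }\ x\in X_c\}.$$
It also has $|U||X|$ universal voters. Thus $n=2|U||X|$, and all candidates are cohesive.

**Lemma 14.** *In the product election, let $1\le|W|\le K$. If $\bigcup_{c\in W}S_c=U$, then $W$ represents all voters. Otherwise, $W$ covers only its own members.*

*Proof.* The first claim is immediate from the ballots. For the second, choose $u\notin\bigcup_{c'\in W}S_{c'}$ and let $c\notin W$. By cover-freeness, there is some $x\in X_c\setminus\bigcup_{c'\in W}X_{c'}$. The voter $(u,x)$ approves of $c$ and of no member of $W$. ∎

**Proof of Theorem 3.** Given a Set Cover instance, put $L=|U|+|\mathcal S|$ and $r=\lceil3/\varepsilon\rceil$. Find a prime $p$ with $rL<p\le2rL$, which exists by Bertrand's postulate. Apply Lemma 13 with $K=k$ and form the product election. This takes polynomial time, because $r$ is constant. We have $m=p^r\ge L$ and
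$$k<n=2|U|p^2\le p^3\le m^\varepsilon.$$
By Lemma 14, the election is a Yes-instance if $U$ is the union of at most $k$ members of $\mathcal S$, and a No-instance otherwise. ∎

**Proof of Corollary 4.** An algorithm whose ratio exceeds $k/m$ on the instances of Theorem 3 returns a committee with $s(W)>k$ exactly in the Yes case. On these instances, $m^{-(1-\varepsilon)}>k/m$. For $\varepsilon=1/(D+1)$ we also have $m\ge n^{D+1}$, and so $n^{-D}\ge n/m>k/m$. ∎

**Proof of Theorem 5.** (i) Some $k$ candidates represent all of $N_H$. Repeatedly elect a candidate approved by the most unrepresented voters of $N_H$. After $t$ steps, at most $n\mathrm e^{-t/k}$ of these voters remain. This is less than $1$ for $t=\lfloor k\ln n\rfloor+1$.

(ii) For every $\delta>0$, it is NP-hard to approximate the minimum set cover within $1-\delta$ times the natural logarithm of the instance size (Dinur and Steurer 2014, Corollary 1.5). Suppose that an algorithm as in (ii) exists. We obtain a contradiction by achieving the factor $(1-\varepsilon/4)\ln L+2$ whenever $L=|U|+|\mathcal S|$ is sufficiently large. We try all values of $k$ and keep the smallest valid cover found. We may therefore assume that $k$ is the optimum, and that $k\ge2$.

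Suppose first that $k\ge L^{\varepsilon/4}$. The greedy algorithm leaves at most $k$ elements after $\lceil k\ln(|U|/k)\rceil$ steps. In total, it therefore uses at most
$$k\ln(L/k)+k+1\le k\big((1-\varepsilon/4)\ln L+2\big)$$
sets.

Now suppose that $k<L^{\varepsilon/4}$. Put $K=\lceil k\ln L\rceil$ and $r=\lceil6/\varepsilon^2\rceil$, and take a prime $p\in[L^{\varepsilon/3},2L^{\varepsilon/3}]$. For large $L$ we have $p>Kr$, so Lemma 13 applies. The product election has polynomial size, with $m=p^r\ge L^{2/\varepsilon}$ and
$$k<n\le8L^{1+2\varepsilon/3}\le L^2\le m^\varepsilon.$$
By Lemma 14, it is a Yes-instance. The algorithm thus returns a set $W$ with $s(W)>|W|$ and, for large $L$,
$$|W|\le(1-\varepsilon)k\ln n\le k\big((1-\varepsilon/3)\ln L+\ln8\big)\le(1-\varepsilon/4)k\ln L\le K.$$
By Lemma 14 again, the sets $S_c$ with $c\in W$ have union $U$. ∎

**Proof of Theorem 6.** (i) If $k\ge t$, use the trivial rule. Otherwise, try all of the at most $m^t$ committees.

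(ii) Suppose that such an algorithm exists. Given a Set Cover instance, let $m$ be the least integer with $m\ge|\mathcal S|$ and $g(m)>k$. Then $k<m\le|\mathcal S|+f(k)$ for a computable function $f$. Form the product election with $X=[m]$ and $X_c=\{c\}$.

If a cover of size at most $k$ exists, then $\mathrm{OPT}=m$, and the algorithm returns a committee with $s(W)\ge g(m)>k$. Otherwise $s(W)=k$ by Lemma 14. Hence Set Cover is in FPT, and FPT = W[2].

Conversely, suppose that FPT = W[2]. Deciding whether a CNF formula has a satisfying assignment with exactly $\ell$ true variables is in W[2] with parameter $\ell$. We can therefore decide this in time $f(\ell)$ times a polynomial. By adding unit clauses one at a time, we can also find such an assignment.

Given an election and a number $t$, introduce variables $w_{i,c}$ for $i\in[k]$, $c\in C$, and variables $z_{j,c}$ for $j\in[t]$, $c\in H$. Take the following clauses:

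- $\bigvee_{c\in C}w_{i,c}$ for each $i$, and $\bigvee_{c\in H}z_{j,c}$ for each $j$;
- $\neg z_{j,c}\vee\neg z_{j',c}$ for each $c\in H$ and $j\ne j'$;
- $\neg z_{j,c}\vee\bigvee_{i\in[k],\,c'\in A(v)}w_{i,c'}$ for each $j$, each $c\in H$ and each $v\in N_c$.

A satisfying assignment with $k+t$ true variables selects exactly one candidate for each $i$ and each $j$. Such assignments correspond to lists of $k$ candidates, possibly with repetitions, together with $t$ distinct cohesive candidates that they cover. So, in time $f(k+t)$ times a polynomial, we can find a committee with $s(W)\ge t$ whenever one exists.

Let $g(m)$ be the largest $t\in[m]$ with $f(2t)\le m$, or $1$ if there is none. This is a growth function, and it is computable in time polynomial in $m$. If $k\ge g(m)$, use the trivial rule. Otherwise, run the above procedure for every $t\le g(m)$ and keep the best committee. This takes polynomial time, since $f(k+t)\le f(2g(m))\le m$. The result satisfies
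$$s(W)\ge\min\{\mathrm{OPT},g(m)\}\ge\frac{g(m)}m\,\mathrm{OPT}.\qquad∎$$

**Proof of Theorem 7.** Step 2(a) removes at most $n$ voters in total. Its test is the integer comparison $4|F\setminus A(v)|^j\ge|F|^j$, so the running time is polynomial.

Throughout the algorithm, $F$ is non-empty and
$$N_c\subseteq N_W\cup R\quad\text{for all }c\in F.\tag{1}$$
Indeed, a voter who leaves $R$ is either represented or approves of no remaining member of $F$.

We claim that the potential $\Phi=|F|\cdot4^{-|R|/j}$ never decreases as $j$ goes from $k$ down to $1$. A removal in Step 2(a) multiplies $|F|$ by at least $4^{-1/j}$, and it multiplies the other factor by $4^{1/j}$.

When Step 2(b) is reached, each $v\in R$ disapproves of fewer than $4^{-1/j}|F|$ members of $F$. By averaging over $F$, the new set $R'=R\setminus N_c$ satisfies
$$|R'|\le4^{-1/j}|R|\le(1-1/j)|R|.$$
The second inequality holds for $j\ge2$, because the convex function $4^{-x}$ agrees with $1-x$ at $x=0$ and at $x=1/2$. Hence $|R'|/(j-1)\le|R|/j$. Since Step 2(b) leaves $F$ unchanged, the claim follows.

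At the start of Step 3 we therefore have $|F|\,4^{-|R|}\ge|H|\,4^{-n/k}$. The largest group has at least $|F|\,2^{-|R|}$ members. By (1), electing one of them covers all of them. ∎

**Proof of Theorem 8.** We reduce from a gap version of 3SAT and amplify the gap by the standard device of taking tuples. Consider formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a $\delta$-fraction of the clauses (Feige 1998).

Let the formula have $k\ge2$ variables, and thus $5k/3$ clauses. Let $U$ consist of all variables and all clauses. A literal *hits* its variable and the clauses that contain it. If the formula is satisfiable, some $k$ literals hit all of $U$.

In the other case, any set of at most $k$ literals misses at least $\delta k/3$ elements. To see this, suppose that it misses $x$ variables and $y$ clauses. It then contains both literals of at most $x$ variables. Dropping one literal from each such pair leaves a consistent partial assignment and loses at most $5x$ clauses. Thus $y+5x\ge5\delta k/3$, which gives $x+y\ge\delta k/3$.

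Put $b=\lceil6/\delta\rceil$ and $r=\lfloor q/(6b)\rfloor\ge1$. Let $V$ be a set of voters containing $br$ copies of each element of $U$. There are two kinds of candidates:

- each literal is a candidate, approved by the copies of the elements that it hits;
- each tuple $(v_1,\dots,v_r)\in V^r$ is a candidate, approved by $v_1,\dots,v_r$.

We have $|V|=8brk/3\le qk/2$. Add universal voters until $n=qk$, and let the committee size be $k$. All candidates are cohesive, and the instance has polynomial size for fixed $q$.

If the formula is satisfiable, some committee represents everyone. In the other case, the tuples in a committee represent at most $kr$ voters of $V$. Every committee thus leaves at least $br\cdot\delta k/3-kr\ge kr$ voters of $V$ unrepresented. It therefore represents at most $\lambda|V|$ of them, where $\lambda=1-3/(8b)>1/2$, and covers at most $\lambda^r|V|^r$ tuples. Since $2k\le|V|$, its score is at most
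$$\lambda^r+\frac{2k}{|V|^r}\le\lambda^r+2^{1-r}\le3\lambda^r.$$
For $\beta=\log_2(1/\lambda)/(12b)$ and all sufficiently large $q$, this is less than $2^{-\beta q}$. ∎

**Definition 15 (Multicolored Clique).** Given a graph $(V,E)$ and a partition of $V$ into independent sets $V_1,\dots,V_\kappa$, decide whether there is a clique with one vertex in each part.

This problem is W[1]-complete with parameter $\kappa$.

**Proof of Theorem 9.** (i) If $k\ge2/\varepsilon$, use Algorithm 1. Otherwise, try all committees.

(ii) Suppose that such an algorithm exists, and take an instance of Multicolored Clique with $\kappa\ge3$. An edge between $V_a$ and $V_b$ has *type* $\{a,b\}$. The committee size is the number of types, $k=\binom\kappa2$. Let $r\ge3$ be the least integer with
$$k^r\ge|V|+|E|\qquad\text{and}\qquad g(r)\ge16k^3.$$
Give the vertices distinct names in $\{0,1\}^{kr}$.

The candidates are the edges and the *words* $w\in[2k]^r$. There are three kinds of voters. The test on names in the second kind follows Lin (2019, Lemma 3.9), who credits the idea to Karthik, Laekhanukit and Manurangsi (2019).

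- For each type $\pi$, each $j\in[r]$ and each $y\in[2k]$, the *letter voter* $(\pi,j,y)$ approves of all edges of type $\pi$ and all words with $w_j=y$.
- For each ordered triple of distinct $a,b,b'\in[\kappa]$ and each $j\in[kr]$, the *test voter* $(a,b,b',j)$ approves of all words. This voter also approves of the edges of type $\{a,b\}$ whose end in $V_a$ has $j$-th bit $0$, and of the edges of type $\{a,b'\}$ whose end in $V_a$ has $j$-th bit $1$.
- Universal voters are added until $n=8k^3r$.

There are $2k^2r$ letter voters and at most $2k^3r$ test voters, so all candidates are cohesive. By the minimality of $r$,
$$(2k)^r\le k^{2r}\le f(k)+k^2(|V|+|E|)^2$$
for a computable function $f$. The election can thus be constructed in FPT time.

Suppose that there is a multicolored clique. Its $k$ edges represent all voters, so $\mathrm{OPT}\ge(2k)^r$. Since $g(n)\ge g(r)\ge16k^3$, we have $n/g(n)\le r/2$. The algorithm therefore returns a committee with
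$$s(W)\ge2^{r/2}k^r>2k^r.$$

Suppose that there is no such clique, and let $W$ be any committee. We distinguish two cases.

- *$W$ contains no edge of some type $\pi$.* Then $(\pi,j,y)$ is represented only if $y$ is the $j$-th letter of a word in $W$. This allows at most $k$ letters in each position of a covered word, so $W$ covers at most $k^r$ words.
- *$W$ consists of one edge of each type.* These edges do not form a clique, so two of them have different ends in the same part $V_a$. Choose a bit $j$ in which the names of these ends differ. Let $\{a,b\}$ be the type of the edge whose end has bit $1$, and let $\{a,b'\}$ be the other type. The test voter $(a,b,b',j)$ is unrepresented, so $W$ covers no word.

In both cases, $s(W)\le|E|+k^r\le2k^r$. Hence Multicolored Clique is in FPT.

(iii) Suppose that FPT = W[1]. We first build a search procedure, and then use it on a random sample of $H$, in the spirit of approximate counting with a decision oracle (Stockmeyer 1983).

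Let $\gamma$ be an integer with $k<\gamma$ and $2^{n/\gamma}\le m$, and let $T\subseteq H$. The procedure looks for a committee that covers at least $\gamma$ members of $T$. Split $N$ into blocks $N^1,\dots,N^\gamma$ of size at most $\lceil n/\gamma\rceil$. Each block has at most $2m$ subsets. Take variables $w_1,\dots,w_k\in C$, variables $z_1,\dots,z_\gamma\in T$, and variables $Y_{i,j}\subseteq N^j$ for $0\le i\le k$ and $j\in[\gamma]$. For all $i\in[k]$ and $j,h,h'\in[\gamma]$ with $h\ne h'$, impose
$$Y_{0,j}=\emptyset,\qquad Y_{i,j}=Y_{i-1,j}\cup(N_{w_i}\cap N^j),\qquad N_{z_h}\cap N^j\subseteq Y_{k,j},\qquad z_h\ne z_{h'}.$$
These constraints say exactly that $\{w_1,\dots,w_k\}$ covers the distinct candidates $z_1,\dots,z_\gamma$.

There are $O(\gamma^2)$ constraints, each on at most three variables. Create one vertex class per constraint, consisting of its $O(m^3)$ satisfying assignments. Join two assignments from different classes if they agree on their shared variables. Solutions correspond to multicolored cliques. By self-reduction, we can therefore find a solution, if there is one, in time $f(\gamma)$ times a polynomial.

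Now let $\gamma=\gamma(n)$ be the largest positive integer with $f(\gamma)\le n$ and $2^{n/\gamma}\ge8\gamma$, or $0$ if there is none. Put $g(n)=\lfloor\gamma/2\rfloor$ if $\gamma\ge8$, and $g(n)=1$ otherwise. This is a growth function. If $\gamma<8$, part (i) with $\varepsilon=1$ gives the required ratio. Otherwise, put $B=2^{n/\gamma}$. It suffices to attain the ratio $B^{-2}\ge2^{-n/g(n)}$.

Run Algorithm 1 and the trivial rule. If $k<\gamma$ and $m>B^2$, also do the following for each $\rho=2^{-i}$ with $0\le i\le\lceil\log_2m\rceil$. Put each member of $H$ in $T$ independently with probability $\rho$, and run the search procedure on $T$. Return the best committee found. Since $f(\gamma)\le n$, all of this takes polynomial time.

If $k\ge\gamma$, Algorithm 1 attains the ratio $B^{-2}$. If $\mathrm{OPT}\le B^2$, the trivial rule does. Assume therefore that $k<\gamma$ and $\mathrm{OPT}>B^2$. Consider the round in which $\mu=\rho\cdot\mathrm{OPT}$ lies in $[2\gamma,4\gamma)$. By Chebyshev's inequality, a fixed optimal committee covers fewer than $\gamma$ members of $T$ with probability at most $4/\mu\le1/4$.

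Call a set $Y\subseteq N$ *poor* if fewer than $\mathrm{OPT}/B^2$ cohesive candidates $c$ satisfy $N_c\subseteq Y$. For a fixed poor set, the probability that at least $\gamma$ of these candidates lie in $T$ is at most
$$(\mu/B^2)^\gamma\le(4\gamma/B)^\gamma B^{-\gamma}\le2^{-\gamma}\,2^{-n}.$$
By a union bound over the $2^n$ subsets of $N$, this happens for some poor set with probability at most $1/4$. So, with probability at least $1/2$, the procedure finds a committee $W$ and $N_W$ is not poor. In that case, $s(W)\ge\mathrm{OPT}/B^2$. ∎

## B Supplementary material to Section 4

**Proof of Theorem 10.** (i) We reduce from the NP-hard problem of deciding whether a graph $(V,E)$ has a vertex cover of size $\kappa$, where $1\le\kappa\le|V|$. Put $p=\lceil\kappa/\varepsilon\rceil$ and $k=p+\kappa$. The candidates are the vertices, together with $p$ disjoint *parties* of $d$ new candidates each. Choose one *leader* in each party. Let $\mathcal E$ consist of the edges and of the singleton sets of the leaders.

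For each $e\in\mathcal E$ and each candidate $c$, add a voter with ballot $e\cup\{c\}$. Let $B$ be the number of these voters. For each party, add $B$ further voters who approve of exactly that party. All ballots have size at most $d$. Since $n=(p+1)B\le kB$, all $dp$ party candidates are cohesive.

A vertex cover of size $\kappa$, together with the leaders, represents all voters. In this case, a $(1/d+\varepsilon)$-approximate algorithm returns a committee with $s(W)\ge p+\varepsilon dp>k$.

If there is no such vertex cover, every committee $W$ is disjoint from some $e\in\mathcal E$. For each $c\notin W$, the voter with ballot $e\cup\{c\}$ is then unrepresented. Hence $s(W)\le k$.

(ii) We may assume $\varepsilon\le1/2$. By Nemhauser and Trotter (1975), to approximate Minimum Vertex Cover within a given constant factor, it suffices to do so on graphs where the all-$\frac12$ vector is an optimal fractional vertex cover. Let $(V,E)$ be such a graph, with $\nu$ vertices and minimum vertex cover size $\tau\ge\nu/2$. We may assume $\nu\ge4/\varepsilon$.

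By linear programming duality and the half-integrality of fractional matchings, we can compute $y\in\{0,\frac12,1\}^E$ with $\sum_{e\ni u}y_e=1$ for all $u\in V$. Take $C=V$ and
$$k=\lfloor(1+\varepsilon)\nu/2\rfloor\ge\nu/2+1.$$
For each edge $e$, add $1+2|E|y_e$ voters with ballot $e$. Then $n=|E|(\nu+1)\le2|E|k$. Every candidate has at least $2|E|$ supporters and is therefore cohesive.

Run the algorithm, and let $J$ be the set of covered candidates outside its committee $W$. All neighbours of a member of $J$ lie in $W$. Thus $J$ is independent, and we output the vertex cover $V\setminus J$.

If $\tau\le k$, then $\mathrm{OPT}=\nu$, so $|J|\ge(1/2+\varepsilon)\nu-k\ge\varepsilon\nu/2$. This gives $|V\setminus J|\le(2-\varepsilon)\tau$. If $\tau>k$, then $\tau>(1+\varepsilon)\nu/2$, so $|V\setminus J|\le\nu<2\tau/(1+\varepsilon)$. ∎

**Proof of Theorem 11.** List the voters and candidates as $z_1,\dots,z_M$ by non-decreasing $x$-coordinate, with voters first in case of ties. For a committee $W$ and $0\le i\le M$, define:

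- $a_i$, the largest $y$-coordinate of a member of $W$ after position $i$, or $-\infty$ if there is none;
- $b_i$, the smallest $y$-coordinate of an unrepresented voter in the first $i$ positions, or $+\infty$ if there is none;
- $\ell_i$, the number of members of $W$ in the first $i$ positions.

Write $y$ for the $y$-coordinate of $z_i$. A voter $z_i$ is represented if and only if $y\le a_i$. A candidate $z_i$ is covered if and only if $y<b_i$. Consecutive triples $(a_i,b_i,\ell_i)$ are related as follows.

- If $z_i$ is a voter, then $a$ and $\ell$ do not change. We have $b_i=\min\{b_{i-1},y\}$ if $y>a_i$, and $b_i=b_{i-1}$ otherwise.
- If $z_i$ is an unelected candidate, nothing changes.
- If $z_i$ is an elected candidate, then $a_{i-1}=\max\{a_i,y\}$, $b_i=b_{i-1}$ and $\ell_i=\ell_{i-1}+1$.

Build a layered directed graph with all $O(mnk)$ possible triples in each layer $0,\dots,M$, and with these transitions as arcs. Every committee gives a path from some $(a,+\infty,0)$ in layer $0$ to some $(-\infty,b,k)$ in layer $M$. Conversely, every such path elects $k$ candidates. Its values $a_i$ are those of this committee by backward induction, and then so are its values $b_i$ by forward induction.

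Give an arc into layer $i$ weight $1$ if $z_i$ is a cohesive candidate with $y<b_i$, and weight $0$ otherwise. The weight of a path is then $s(W)$, and a heaviest path can be found in polynomial time.

For SJR, observe that a cohesive candidate $c$ has $N_c\subseteq N_{c'}$ exactly when the point of $c'$ dominates the coordinatewise maximum of the points of $N_c$. Replace the voters by these maxima, one for each $c\in H$. The task is now to represent as many of the new voters as possible. This is a skyline problem in the sense of Lin et al. (2007), as Chingoma et al. (2026) observed for VI. The same graph construction solves it, with weight $1$ on the arcs at which a voter is represented. ∎
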